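# The Price of Side Constraints in Noisy Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a bounded submodular function on $n$ elements from $T$ noisy evaluation oracles, when the solution must belong to a given set family. For lattices, Ito (2019) showed that the minimax additive error is $\Theta(\min\{1,n/\sqrt T\})$ if each oracle is itself submodular and can be evaluated at a constant number $k\ge2$ of sets. We show that this rate does not extend to several classical families over which exact minimization is polynomial, and we find the rates that replace it.

In the same feedback model, for large $n$ and $T\le 2^{n/50}$, the minimax error is $\Theta(\min\{1,n^{3/2}/\sqrt T\})$ for triple families and $\Theta(\min\{1,n^{2}/\sqrt T\})$ for parity families. For complements of $d$-hierarchical lattices with $d$ fixed, it is $\Theta(\min\{1,n^{d+1}/\sqrt T\})$. The first rate already arises from requiring the solution to meet a given set, or to meet it in an odd number of elements. In contrast, crossing families cost at most a factor $O(\sqrt{\log n})$ more than lattices. The upper bounds count oracle calls only, and allow queries to infeasible sets.

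## 1 Introduction

A function $f:2^{[n]}\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad(X,Y\subseteq[n]).\tag{1}$$
With exact function values, it can be minimized in polynomial time over a *lattice*, that is, a family closed under union and intersection. The same is true for crossing families, for triple families such as the odd sets, and for parity families such as the complement of a lattice [6, 8].

Ito [10] studied minimization over lattices when only noisy values are available. An algorithm meets $T$ independent random functions with mean $f$, and evaluates each at $k$ sets. If these functions are bounded and submodular and $2\le k=O(1)$, the optimal additive error has order $\min\{1,n/\sqrt T\}$. His motivating example is the choice of a set $X$ of products to discount, based on random sales.

Simple business rules take this example outside lattices. One may have to discount at least one product of a category $A$, and perhaps also keep at least one product of a category $B$ at full price. Enumerating these products gives $O(n)$ or $O(n^2)$ lattice problems. All of them concern the same function, so one may hope to share observations among them and keep the rate $n/\sqrt T$.

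We show that this is impossible. In the model just described, and up to exponentially long horizons, the first rule changes the worst-case rate to $n^{3/2}/\sqrt T$. The two rules together change it to $n^2/\sqrt T$. We also give algorithms that attain these rates for all triple families and all parity families, respectively. Table 1 lists the results.

**Table 1:** Worst-case additive error for submodular oracles with $2\le k=O(1)$, large $n$ and $T\le2^{n/50}$. Here $\Omega'(\cdot)=\Omega(\min\{1,\cdot\})$, and $d\ge1$ and $r\ge2$ are fixed. Entries without a citation are proved in this paper.

| Feasible family | Upper bound | Lower bound |
|---|---|---|
| lattice | $O(n/\sqrt T)$ [10] | $\Omega'(n/\sqrt T)$ [10] |
| crossing family | $O(n\sqrt{\log n}/\sqrt T)$ | $\Omega'(n/\sqrt T)$ [10] |
| triple family | $O(n^{3/2}/\sqrt T)$ | $\Omega'(n^{3/2}/\sqrt T)$ |
| parity family | $O(n^{2}/\sqrt T)$ | $\Omega'(n^{2}/\sqrt T)$ |
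| complement of a $d$-hierarchical lattice | $O(n^{d+1}/\sqrt T)$ | $\Omega'(n^{d+1}/\sqrt T)$ |
| $\lvert X\cap A\rvert\equiv-1\pmod r$ | not studied for $r\ge3$ | $\Omega'(n^{(r+1)/2}/\sqrt T)$ |

The rates cannot be read off from the number of lattices in a decomposition. The constraints $X\ne\emptyset$ and $X\cap A\neq\emptyset$, with $|A|=\lfloor n/4\rfloor$, each need $\Theta(n)$ lattices, since different feasible singletons must lie in different ones. Yet the first constraint defines a crossing family and is almost free, while the second costs a factor $\sqrt n$.

Our lower bounds place many independent subproblems inside one submodular function. There are two obstacles.

- Copies of the hard instance of [10] all have the same minimum, so it would suffice to solve any one of them. We instead build *planted* and *decoy* subproblems. Their minima differ, but their oracles agree exactly at every set that is not strongly correlated with a hidden optimal set.
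- Every realization of the oracle must be bounded and submodular, and the construction must not shrink the signal by a factor depending on $n$. We glue the subproblems with a correction term of constant size.

For the upper bounds, we use stochastic gradient descent on lattices and combine its outputs by uncrossing. The uncrossing steps are ordered so that estimation errors do not accumulate.

## 2 Related Work

The noise model and the gradient estimators that we use are due to Ito [10], who built on Hazan and Kale [9]. His lower bounds are $\Omega'(n/\sqrt{2^kT}+\sqrt{n/T})$ for submodular oracles and $\Omega'(n/\sqrt{kT})$ for general oracles. To our knowledge, no stronger statistical lower bound was known for the families in Table 1. We do not address the gaps that [10] leaves for lattices.

For exact oracles, Grötschel, Lovász and Schrijver [8] treated crossing and triple families. Goemans and Ramakrishnan [6] reduced parity families to $O(n^2)$ lattice problems. Nägele, Sudakov and Zenklusen [12] handled congruences modulo a fixed prime power, and Mizutani [11] handled complements of hierarchical lattices. The reduction in [6] relies on exact minimal minimizers, whereas an approximate minimizer need not be feasible.

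Benczúr and Fülöp [1] introduced *parity uncrossing* and used it to obtain a minimum odd cut in a digraph from $O(n)$ minimum cuts. The combinatorial ideas behind our Lemmas 2 and 3 come from their work. We prove the noise-tolerant versions that we need.

Hiding a set in a function that looks symmetric to uncorrelated queries is a standard device for exact oracles [3, 15]. Making a function on one part of the ground set visible only at a selected subset of another part resembles the layered construction of Chakrabarty, Graur, Jiang and Sidford [2]. Graur et al. [7] proved a quadratic query lower bound for deterministic exact minimization over nontrivial sets.

For noisy convex minimization with single-point feedback, Rajaraman and Han [14] proved lower bounds beyond those for linear functions. Obozov, Dvinskikh and Gasnikov [13] showed that $\tilde O(n^{2+1/\sqrt2}/\varepsilon^2)$ queries suffice for error $\varepsilon$ on every convex body. Through the Lovász extension, their result applies to lattices. Our single-point lower bound for odd sets is cubic in $n$, so this improvement cannot extend to triple families.

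## 3 Problem Setting

Let $n\ge2$, and let $f:2^{[n]}\to[-1,1]$ be an unknown submodular function. The oracles $\hat f_1,\dots,\hat f_T:2^{[n]}\to[-1,1]$ are independent random functions with $\mathbf E[\hat f_t(X)]=f(X)$.

An algorithm is given $T$, an integer $k\in[n+1]$, and a nonempty family $\mathcal F\subseteq2^{[n]}$ of *feasible* sets. In round $t$ it selects $k$ subsets of $[n]$ and then sees their values under $\hat f_t$. Finally it returns $\hat X\in\mathcal F$, with error
$$E_T=f(\hat X)-f(X^*),\qquad X^*\in\arg\min_{X\in\mathcal F}f(X).$$
Queries may be infeasible, so our lower bounds also hold when only feasible queries are allowed. We count oracle calls and make no claim about running time.

**Assumption 1.** *Every realization of every $\hat f_t$ is submodular.*

We use this assumption only where it is stated. We consider the following families, where $L\subseteq 2^{[n]}$ is a known lattice.

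- $\mathcal F$ is a *crossing family* if $X\cap Y,X\cup Y\in\mathcal F$ whenever $X,Y\in\mathcal F$, $X\cap Y\ne\emptyset$ and $X\cup Y\neq[n]$.
- $\mathcal F\subseteq L$ is a *triple family* if, for $X,Y\in L$, whenever three of $X,Y,X\cap Y,X\cup Y$ are infeasible, so is the fourth.
- $\mathcal F\subseteq L$ is a *parity family* if $X\cap Y\in\mathcal F\Leftrightarrow X\cup Y\in\mathcal F$ for all $X,Y\in L\setminus\mathcal F$. Triple families and complements of lattices are examples.
- $\mathcal H$ is a *$d$-hierarchical lattice* [11] if there are families $\emptyset=\mathcal H_0\subseteq\dots\subseteq\mathcal H_d=\mathcal H$ with the following property. For $X,Y\in\mathcal H_i\setminus\mathcal H_{i-1}$, either both of $X\cap Y,X\cup Y$ lie in $\mathcal H_i$, or one of them lies in $\mathcal H_{i-1}$.

For the lower bounds, put $m=\lfloor n/4\rfloor$, fix disjoint $A,B\subseteq[n]$ of size $m$, and write
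$$\alpha(X)=|X\cap A|,\qquad\beta(X)=|B\setminus X|.$$
We say that $\mathcal F$ has *type $(p,q)$* if
$$\{X:\alpha(X)=p,\ \beta(X)=q\}\subseteq\mathcal F\subseteq\{X:\alpha(X)\ge p,\ \beta(X)\ge q\}.\tag{2}$$

## 4 Our Contribution

Set $\kappa=n/\lfloor k/2\rfloor$ if Assumption 1 holds and $k\ge2$, and set $\kappa=n^2$ otherwise. Let $\delta=\sqrt{n\kappa/T}$. Thus $\delta=O(n/\sqrt{kT})$ in the first case, and $\delta=n^{3/2}/\sqrt T$ in the second.

**Theorem 1.** *Suppose $T\le2^n$. There are algorithms whose expected error is*

1. *$O(\delta\sqrt{\log n})$ for every crossing family;*
2. *$O(\delta\sqrt n)$ for every triple family;*
3. *$O(\delta n)$ for every parity family;*
4. *$O(\delta n^d)$ for the complement of every $d$-hierarchical lattice, with $d$ fixed.*

The main result is the following lower bound.

**Theorem 2.** *Fix integers $p,q\ge0$ with $p+q\ge1$. Let $n$ be sufficiently large, $k\in[n+1]$ and $T\le2^{n/50}$, and let $\mathcal F$ have type $(p,q)$. There is a distribution of instances satisfying Assumption 1 on which every algorithm has*
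$$\mathbf E[E_T]=\Omega'\left(\sqrt{\frac{n^{p+q}}{k}}\left(\frac n{\sqrt{2^kT}}+\sqrt{\frac nT}\right)\right).\tag{3}$$
*Without Assumption 1, there is a distribution on which every algorithm has*
$$\mathbf E[E_T]=\Omega'\left(\sqrt{n^{p+q}}\cdot\frac n{\sqrt{kT}}\right).\tag{4}$$
*The constants depend only on $p$ and $q$.*

Theorem 2 applies to the following families, with $L=2^{[n]}$.

- The families $\{\alpha\ge1\}$ and $\{\alpha\text{ odd}\}$ have type $(1,0)$. They are triple families because $\alpha(X)+\alpha(Y)=\alpha(X\cap Y)+\alpha(X\cup Y)$.
- The family $\{\alpha\equiv-1\bmod r\}$ has type $(r-1,0)$.
- The family $\{\alpha\ge d,\ \beta\ge d\}$ has type $(d,d)$, and its complement is $d$-hierarchical. For $d=1$ the complement is a lattice, so the family is a parity family.

To check the last item, take $\mathcal H_i=\{\min(\alpha,\beta)<i\}$ and $X,Y\in\mathcal H_i\setminus\mathcal H_{i-1}$. If $\alpha(X)=\beta(Y)=i-1$, then $\alpha(X\cap Y)$ and $\beta(X\cup Y)$ are at most $i-1$. If $\alpha(X)=\alpha(Y)=i-1$, then either $\alpha(X\cap Y)<i-1$, or $\alpha(X\cap Y)=\alpha(X\cup Y)=i-1$. The other cases are symmetric.

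**Corollary 1.** *Suppose that Assumption 1 holds, $2\le k=O(1)$, $n$ is sufficiently large and $T\le2^{n/50}$. The minimax error for the worst family in a class is $\Theta(\min\{1,n^a/\sqrt T\})$, where $a=3/2$ for triple families, $a=2$ for parity families, and $a=d+1$ for complements of $d$-hierarchical lattices with $d$ fixed.*

## 5 Algorithm

### 5.1 Preliminary

**Lovász extension.** For $x\in[0,1]^n$ let $H_x(z)=\{i:x_i\ge z\}$. The Lovász extension $\tilde f(x)=\int_0^1f(H_x(z))\,dz$ is convex, and it equals $f(X)$ at the indicator vector $\chi_X$. If $\sigma$ orders the coordinates of $x$ decreasingly and $S_i=\{\sigma(1),\dots,\sigma(i)\}$, then
$$g=\sum_{i=1}^n\bigl(f(S_i)-f(S_{i-1})\bigr)\chi_{\sigma(i)}$$
is a subgradient at $x$. If $x$ lies in the convex hull $\tilde K$ of the indicator vectors of a lattice $K$, then $H_x(z)\in K$ for all $z\in(0,1]$. See [5] for these facts.

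We also use the standard bound $\|g\|_1\le4$ (cf. [9]). If $S$ is the set of positive coordinates of $g$, submodularity shows that they sum to at most $f(S)-f(\emptyset)\le2$. The other coordinates sum to at least $f([n])-f(S)\ge-2$.

**Estimators.** We use two estimators from [10]. Both are unbiased for $g$ and satisfy
$$\|\hat g\|_1\le4\kappa,\qquad\mathbf E\|\hat g\|_1^2\le16\kappa.\tag{5}$$
Under Assumption 1 with $k\ge2$, draw a uniform subset $J\subseteq[n]$ of size $\lfloor k/2\rfloor$, and put
$$\hat g=\kappa\sum_{i\in J}\bigl(\hat f_t(S_i)-\hat f_t(S_{i-1})\bigr)\chi_{\sigma(i)}.$$
The norm bound applied to $\hat f_t$ gives $\|\hat g\|_1\le4\kappa$ and $\mathbf E\|\hat g\|_1\le4$, which imply (5).

Otherwise, draw $i$ uniformly from $\{0,\dots,n\}$ and put $\hat g=(n+1)\hat f_t(S_i)(\chi_{\sigma(i)}-\chi_{\sigma(i+1)})$, where $\chi_{\sigma(0)}=\chi_{\sigma(n+1)}=0$. Then $\|\hat g\|_1\le4n$, and (5) follows again.

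### 5.2 Minimization over a Lattice

Start from $x_1\in\tilde K$, and let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\hat g_t$ onto $\tilde K$. Let $\bar x$ be the average of $x_1,\dots,x_\tau$. For $X\in K$, telescoping $\|x_t-\chi_X\|_2^2$ and using convexity give
$$\tilde f(\bar x)-f(X)\le\frac{\|x_1-\chi_X\|_2^2}{2\eta\tau}+\frac1\tau\sum_{t=1}^\tau\xi_t,\qquad \xi_t=\frac\eta2\|\hat g_t\|_2^2+\langle g_t-\hat g_t,x_t-\chi_X\rangle.\tag{6}$$
By (5), the mean of $\xi_t$ given the past is at most $8\eta\kappa$. This leads to the following subroutine. All lemmas are proved in Appendix A.

**Lemma 1.** *For a nonempty lattice $K$ and $\Delta\in(0,1]$, there is a procedure $\mathrm{Min}(K,\Delta)$ that uses $O(n\kappa/\Delta^2)$ rounds and returns a set $Y\in K$ and an estimate $y$. With probability at least $1-4^{-n}$,*
$$f(Y)\le\min_{X\in K}f(X)+\Delta\quad\text{and}\quad|y-f(Y)|\le\Delta.\tag{7}$$

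A call is *accurate* if (7) holds. Taking $K=\{Y\}$ evaluates a single set.

### 5.3 Probing and Uncrossing

Add two formal elements: $\top$ belongs to every set, and $\bot$ belongs to none. For distinct $u,v\in V^+=[n]\cup\{\top,\bot\}$, consider the lattice
$$L(u,v)=\{X\in L:u\in X,\ v\notin X\}.$$
A set *separates* $u$ and $v$ if it contains exactly one of them.

Given a threshold $\gamma$ and an accuracy $\Delta$, we build a family $\mathcal Y$, initially empty. To *probe* $(u,v)$, call $\mathrm{Min}(L(u,v),\Delta)$. If the estimate is at most $\gamma$, the probe *succeeds* and the returned set joins $\mathcal Y$. Otherwise, or if $L(u,v)$ is empty, the probe fails.

- For a parity family, probe all ordered pairs.
- For a triple family, maintain an initially edgeless graph on $V^+$. While there are $u,v$ in different components that no member of $\mathcal Y$ separates, probe $(u,v)$ and $(v,u)$. If both probes fail, add the edge $uv$.

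**Lemma 2.** *These rules make $O(n^2)$ and $O(n)$ probes, respectively. If all calls are accurate and $f(X^*)\le\gamma-2\Delta$, then the lattice generated by $\mathcal Y$ contains a feasible set.*

The members of $\mathcal Y$ may all be infeasible, and an arbitrary feasible set in the generated lattice may have a large value. The next lemma finds one with a small value.

**Lemma 3.** *Let $\mathcal F\subseteq L$ be a parity family. Suppose that $f\le b$ on $\mathcal Y\subseteq L$, and that the lattice generated by $\mathcal Y$ contains a feasible set. With at most $2n$ evaluations, each accurate to within $\Delta$, one can find $X\in\mathcal F$ with $f(X)\le b+4\Delta$.*

**Algorithm 1** Minimization over a triple or parity family, with $J$ stages

1. Set $[a,b]=[-1,1]$, and let $\hat X$ be any feasible set.
2. Repeat $J$ times:
   - Set $\gamma=(a+b)/2$ and $\Delta=(b-a)/20$, and build a new family $\mathcal Y$ by probing.
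   - If the lattice generated by $\mathcal Y$ contains a feasible set, replace $\hat X$ by the output of Lemma 3 and set $b=\gamma+5\Delta$.
   - Otherwise set $a=\gamma-5\Delta$.
3. Return $\hat X$.

### 5.4 Proof of Theorem 1

An algorithm makes at most $T\le2^n$ calls to Min. The probability that one of them is inaccurate is at most $2^{-n}\le1/T$, which contributes $O(\delta)$ to the expected error. We may therefore assume that all calls are accurate.

**Triple and parity families.** Put $M=n$ or $M=n^2$, respectively. In each stage, $f\le\gamma+\Delta$ on $\mathcal Y$. Lemmas 2 and 3 thus show that Algorithm 1 maintains
$$a\le f(X^*)\le f(\hat X)\le b.$$
Each stage multiplies $b-a$ by $3/4$. Hence $J$ stages give error at most $2(3/4)^J$ and use at most $CMn\kappa(4/3)^{2J}$ rounds, for a constant $C$. Take the largest $J$ for which this is at most $T$, or $J=0$ if there is none. The error is $O(\delta\sqrt M)$.

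**Hierarchical lattices.** We use a variant of the structural results of [11].

**Lemma 4.** *The complement of a $d$-hierarchical lattice is a union of intervals $\{X:S\subseteq X\subseteq[n]\setminus S'\}$ with $|S|,|S'|\le d$.*

There are $M=O(n^{2d})$ such intervals inside $\mathcal F$. Call Min on each with $\Delta=C\delta\sqrt M$, and return the set with the smallest estimate. For a large constant $C$ this uses at most $T$ rounds, and the error is at most $3\Delta$. If $\Delta>1$, any feasible set will do.

**Crossing families.** For distinct $u,v\in[n]$, the family $\mathcal F(u,v)=\{X\in\mathcal F:u\in X,\ v\notin X\}$ is a lattice. List the ordered pairs in uniformly random order, and put
$$\lambda=\sum_{j\le n(n-1)}\frac1j,\qquad \tau_j=\left\lfloor \frac T{4j\lambda}\right\rfloor.$$
If the lattice of the $j$th pair is nonempty, run gradient descent on it twice, starting from its smallest and its largest member. Each run has $\tau_j$ rounds and step size $\sqrt{n/(j\kappa\tau_j)}$, and it returns the candidate $H_{\bar x}(z)$ for uniform $z\in(0,1]$. If $\tau_j=0$, it returns its starting set. These runs use at most $T/2$ rounds. Add $\emptyset$ and $[n]$ as candidates if they are feasible.

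Let $s=\min\{|X^*|,n-|X^*|\}$. If $s=0$, then $X^*$ is a candidate. Otherwise at least $sn/2$ pairs satisfy $X^*\in\mathcal F(u,v)$, so the position $j$ of the first such pair has mean at most $2n/s$. One of its two runs starts at squared distance at most $s$ from $\chi_{X^*}$. If $\tau_j\ge1$, then $\tau_j\ge T/(8j\lambda)$, and (6) bounds the expected error of this run by
$$O\bigl((1+sj/n)\,\delta\sqrt\lambda\bigr).$$
The same bound holds if $\tau_j=0$, since then $(1+sj/n)\delta\sqrt\lambda\ge2\sqrt{j\kappa\lambda/T}\ge1$. Averaging over $j$, the best candidate has expected error $O(\delta\sqrt{\log n})$.

There are at most $2n^2$ candidates, so observing each once takes $O(n\kappa)$ rounds. We may assume that $T/(n\kappa)$ exceeds a large constant, since otherwise the claim is trivial. The remaining rounds then give $\Omega(\delta^{-2})$ observations of each candidate. By Hoeffding's inequality, the largest error of their sample means has expectation $O(\delta\sqrt{\log n})$. Return the candidate with the smallest sample mean. $\square$

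## 6 Lower Bound

### 6.1 Construction of Hard Instance

Choose $W\subseteq[n]\setminus(A\cup B)$ of size $2m$, and identify it with $[m]\times\{-1,1\}$. Our functions depend on $X$ only through
$$U=X\cap(A\cup B),\qquad Y=X\cap W.$$
The part $U$ selects a subproblem, and $Y$ is a solution to it. The subproblems are indexed by
$$\mathcal Z=\{Z\subseteq A\cup B:\alpha(Z)=p,\ \beta(Z)=q\},\qquad M=|\mathcal Z|=\binom mp\binom mq=\Theta(n^{p+q}).$$

**One subproblem.** For $e\in W$, let $h_e(Y)=1$ if $e\in Y$ and $h_e(Y)=-1$ otherwise. For $\theta\in\{-1,1\}^m$ and $e=(i,\pm1)$, write $\theta(e)=\pm\theta_i$. Define
$$r_\theta(Y)=\frac1{2m}\sum_{e\in W}\theta(e)h_e(Y),\qquad w(Y)=\frac1{2m}\sum_{e\in W}h_e(Y).$$
With $(x)_+=\max\{x,0\}$, the *planted* and *decoy* terms are
$$P^{\rm pl}=-\tfrac12w^2,\qquad P^{\rm de}_\theta=-\tfrac12w^2+\tfrac12\bigl(r_\theta-\tfrac12\bigr)_+^2 .\tag{8}$$
They agree wherever $r_\theta\le1/2$, and $P^{\rm pl}$ does not depend on $\theta$.

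**Lemma 5.** *Both functions in (8) are submodular, are at most $1/2$ in absolute value, and change by at most $2/m$ when one element is added. Moreover,*
$$\min_Y\,(P^{\rm pl}-r_\theta)(Y)\le-1,\qquad\min_Y\,(P^{\rm de}_\theta-r_\theta)(Y)\ge-\tfrac78.$$

**The instance and its noise.** Draw independent uniform vectors $\theta^Z\in\{-1,1\}^m$ for $Z\in\mathcal Z$, and an independent uniform $Z^*\in\mathcal Z$. Put $P_{Z^*}=P^{\rm pl}$, and $P_Z=P^{\rm de}_{\theta^Z}$ for $Z\ne Z^*$. These choices remain fixed during the run.

Let $\varepsilon\in(0,1/2]$. In each round draw a fresh uniform $e\in W$. Given $e$, draw independent signs $s_Z\in\{-1,1\}$ with means $-\varepsilon\theta^Z(e)$. Set
$$\hat F_Z(Y)=s_Zh_e(Y)+\varepsilon P_Z(Y),\qquad\text{so that}\qquad\mathbf E[\hat F_Z]=\varepsilon(P_Z-r_{\theta^Z}).\tag{9}$$
Every $\hat F_Z$ is submodular. Its marginal values are bounded in absolute value by those of the modular function
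$$c(Y)=2\cdot\mathbf 1[e\in Y]+2|Y|/m\ \in[0,6].$$

**Gluing.** For $U\subseteq A\cup B$ define
$$\rho(U)=\operatorname{sign}\bigl(\min\{\beta(U)-q,1\}-\min\{\alpha(U)-p,1\}\bigr),\qquad\varphi(U)=(2-2^{-\alpha(U)})(2-2^{-\beta(U)}),$$
with $\operatorname{sign}(0)=0$. Let $\Lambda=96\cdot2^{p+q}$. The oracle is
$$\hat f(X)=\frac{\Lambda\varphi(U)+G(U,Y)}{5\Lambda},\qquad G(U,Y)=\begin{cases}\hat F_U(Y)&(U\in\mathcal Z),\\ \rho(U)\,c(Y)&(U\notin\mathcal Z).\end{cases}\tag{10}$$
The objective $f$ is its mean over $e$ and the signs. We say that $X$ *hits* $Z$ if $U=Z$ and $r_{\theta^Z}(Y)>1/2$.

**Lemma 6.** *Every realization of $\hat f$ is submodular and takes values in $[-1,1]$. If $\mathcal F$ has type $(p,q)$, then every feasible set that does not hit $Z^*$ has error at least $\varepsilon/(40\Lambda)$.*

### 6.2 Proof of Theorem 2

Regard the output as a query in an extra round $T+1$. A round *visits* $Z$ if one of its queries has $U=Z$. Let $\mathbf P_Z$ denote probability conditional on $Z^*=Z$, with the vectors $\theta^{Z'}$ still random. Define two events:

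- $\mathcal E_Z$: some query hits $Z$.
- $\mathcal E_Z^N$: some query hits $Z$ in one of the first $N$ rounds that visit $Z$.

**Lemma 7.** *Let $\nu=\min\{2^k,4m\}$. If $m\ge128$, $kN\le \exp(m/16)$ and $\nu N\varepsilon^2\le m^2/128$, then $\mathbf P_Z(\mathcal E_Z^N)\le1/4$ for every algorithm and every $Z\in\mathcal Z$.*

Choose
$$N=\left\lceil\frac{8kT}M\right\rceil,\qquad\varepsilon=\min\left\{\frac12,\frac m{\sqrt{128\nu N}}\right\}.$$
We have $k\le n+1$, $T\le2^{n/50}$ and $(\log2)/50<1/64$. Hence the hypotheses of Lemma 7 hold for large $n$.

Let $\mathbf P_0$ refer to the instance in which every subproblem is a decoy. Couple it with $\mathbf P_Z$ by using the same hidden vectors, oracle randomness and algorithmic randomness. The two oracles differ only at sets that hit $Z$. The two runs therefore make the same queries up to and including the first round with such a hit. Consequently,
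$$\mathbf P_Z(\mathcal E_Z)=\mathbf P_0(\mathcal E_Z),\qquad\mathbf P_Z(\mathcal E_Z^N)=\mathbf P_0(\mathcal E_Z^N).$$
In any run, at most $k(T+1)/N\le M/4$ subproblems are visited more than $N$ times. Applying this under $\mathbf P_0$ gives
$$\frac1M\sum_Z\mathbf P_Z(\mathcal E_Z)=\frac1M\sum_Z\mathbf P_0(\mathcal E_Z)\le\frac14+\frac1M\sum_Z\mathbf P_Z(\mathcal E_Z^N)\le\frac12.$$
Thus the output fails to hit $Z^*$ with probability at least $1/2$. By Lemma 6,
$$\mathbf E[E_T]\ge\frac{\varepsilon}{80\Lambda}.$$
If $8kT<M$, then $N=1$ and $\varepsilon=1/2$, because $\nu\le4m$ and $m\ge128$. Otherwise $N\le16kT/M$. In both cases $\varepsilon=\Omega'\bigl(n\sqrt{M/(k\nu T)}\bigr)$, which proves (3).

For (4), use the construction for single-point feedback with horizon $kT$. The condition $N\le \exp(m/16)$ still holds. Replace each oracle by a random function whose values at distinct sets are independent and have the same marginal distributions as in (10). A $k$-point algorithm with $T$ such oracles can be simulated with at most $kT$ single-point queries to the original oracles. The bound just proved, with $(k,T)$ replaced by $(1,kT)$, gives (4). $\square$

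## 7 Conclusion and Open Questions

The rate that Ito obtained for lattices extends to crossing families with a loss of at most $O(\sqrt{\log n})$. It fails by a polynomial factor for triple and parity families. We have determined that factor up to constants for submodular oracles, constant $k\ge2$, large $n$ and $T\le2^{n/50}$.

Our bounds do not match for $k=1$ or for growing $k$. We do not know whether the exponent $(r+1)/2$ is optimal for congruences modulo $r\ge3$, or whether crossing families need the logarithm. The lower bound for odd sets uses a linear number of elements outside $A$, so it does not cover the constraint that $|X|$ itself be odd. Finally, exponentially many random queries would find a hit in our instance. Longer horizons would therefore require another argument.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Apply (6) to a minimizer $X$ over $K$, with $\eta=\Delta/(32\kappa)$ and $\tau=\lceil Cn\kappa/\Delta^2\rceil$ for a large constant $C$. The first term of (6) is at most $\Delta/8$, and the conditional mean of $\xi_t$ is at most $\Delta/4$. By (5), $\|g_t\|_1\le4$ and $\kappa\ge1$,
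$$|\xi_t|\le2\|\hat g_t\|_1+4\le12\kappa,\qquad\mathbf E[\xi_t^2\mid\text{past}]\le160\kappa.$$

Freedman's inequality [4] concerns martingale differences that are at most $b$ and have total conditional variance at most $v$. It bounds the probability that their sum exceeds $a$ by $\exp(-a^2/(2v+2ab/3))$. Apply it to the centered $\xi_t$, with $a=\tau\Delta/8$, $b=24\kappa$ and $v=160\kappa\tau$. For large $C$, with probability at least $1-4^{-n}/2$,
$$\tilde f(\bar x)\le f(X)+\Delta/2.$$

The value $\tilde f(\bar x)$ is a weighted average of $f$ over at most $n+1$ level sets, all in $K$. Observe each of them $O(n/\Delta^2)$ times with fresh oracles, querying up to $k$ sets per round. This takes $O(n\kappa/\Delta^2)$ rounds. By Hoeffding's inequality, with probability at least $1-4^{-n}/2$, all sample means are within $\Delta/4$ of the true values. The set with the smallest sample mean, together with that mean, satisfies (7). $\square$

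### A.2 Proof of Lemma 2

The first rule makes $O(n^2)$ probes. For the second, call two elements of $V^+$ equivalent if no member of $\mathcal Y$ separates them. Each iteration increases the number of equivalence classes or decreases the number of components. There are thus at most $2(n+1)$ iterations.

Now suppose that all calls are accurate and $f(X^*)\le\gamma-2\Delta$. Every probe with $X^*\in L(u,v)$ succeeds. Under the first rule, let $Y_{uv}$ be the set that it returns. Then
$$X^*=\bigcup_{u\in X^*\cup\{\top\}}\ \bigcap_{v\in([n]\setminus X^*)\cup\{\bot\}}Y_{uv},\tag{11}$$
so the generated lattice contains $X^*$.

Under the second rule, $X^*$ separates the endpoints of no edge. At termination each equivalence class lies in one component, so $X^*$ separates no equivalent pair. In particular $\mathcal Y\ne\emptyset$, since $X^*$ separates $\top$ and $\bot$.

Let $C_0\subsetneq\dots\subsetneq C_h$ be a maximal chain in the generated lattice. Elements of $C_0$ are equivalent to $\top$, and elements outside $C_h$ are equivalent to $\bot$. Hence $C_0\subseteq X^*\subseteq C_h$. No $Y\in\mathcal Y$ splits $C_j\setminus C_{j-1}$, because $C_{j-1}\cup(Y\cap C_j)$ would then extend the chain. Therefore $X^*$ does not split it either.

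Suppose that every $C_j$ is infeasible. We show by induction on $j-i$ that
$$X_{ij}=(X^*\cup C_i)\cap C_j\in L$$
is infeasible for all $i\le j$. If $j-i\le1$, it equals $C_i$ or $C_j$. Otherwise take $i<l<j$. The three sets $C_l$, $X_{ij}\cap C_l=X_{il}$ and $X_{ij}\cup C_l=X_{lj}$ are infeasible, so the triple property makes $X_{ij}$ infeasible. This contradicts $X_{0h}=X^*$. $\square$

### A.3 Proof of Lemma 3

We first show that some nonempty subfamily of $\mathcal Y$ has a feasible intersection. Suppose not. Every member of the generated lattice is a union $I_1\cup\dots\cup I_j$ of intersections of nonempty subfamilies. We prove by induction on $j$ that all such unions are infeasible, the case $j=1$ being our supposition.

For $j>1$, put $D=I_1\cup\dots\cup I_{j-1}$. The sets $D$, $I_j$ and $D\cap I_j=\bigcup_{i<j}(I_i\cap I_j)$ are infeasible by induction. The parity property makes $D\cup I_j$ infeasible. This contradicts the hypothesis of the lemma.

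Start with a list of members of $\mathcal Y$ whose intersection is feasible. We maintain two invariants:

- The intersection of the list is feasible.
- All entries are members of $\mathcal Y$, except possibly one *running set*, which lies in $L$ and has value at most $b+4\Delta$.

Pass to an inclusion-minimal nonempty sublist with a feasible intersection. If it has one entry, return that entry. Otherwise pick two entries $Y,Y'$, including the running set if it is present. Let $R$ be the intersection of the other entries, or $[n]$ if there are none.

By minimality, $Y\cap R$ and $Y'\cap R$ lie in $L\setminus\mathcal F$. Their intersection is feasible, so their union $(Y\cup Y')\cap R$ is also feasible. We may therefore replace $Y,Y'$ by either $Y\cap Y'$ or $Y\cup Y'$ and keep the first invariant.

Evaluate both sets, and take the one with the smaller estimate as the new running set. By (1), its value is at most
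$$\frac{f(Y)+f(Y')}2+2\Delta\le\frac{(b+4\Delta)+b}2+2\Delta=b+4\Delta.$$
This preserves the second invariant, and we repeat.

In a minimal list with at least two entries, each entry misses an element that all the others contain. Such a list has at most $n$ entries. Each replacement shortens the list, so at most $2n$ evaluations are made. $\square$

### A.4 Proof of Lemma 4

Fix $X\notin\mathcal H$. We construct intervals $I_0\supseteq\dots\supseteq I_d$ containing $X$, with $I_0=2^{[n]}$ and $I_i\cap\mathcal H_i=\emptyset$.

The interval $I_{i-1}$ is a lattice disjoint from $\mathcal H_{i-1}$. The defining property of $\mathcal H$ therefore shows that $K=I_{i-1}\cap\mathcal H_i$ is a lattice, possibly empty. There are $u\in X\cup\{\top\}$ and $v\in([n]\setminus X)\cup\{\bot\}$ such that no member of $K$ contains $u$ and avoids $v$. Otherwise the identity (11), applied to $X$, would give $X\in K$.

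Put $I_i=\{Y\in I_{i-1}:u\in Y,\ v\notin Y\}$. The final interval forces at most $d$ elements in and at most $d$ elements out. $\square$

### A.5 Proof of Lemma 5

A set function $F$ is submodular if and only if all its second differences
$$F(S\cup\{a,a'\})-F(S\cup\{a\})-F(S\cup\{a'\})+F(S)$$
are nonpositive, where $a,a'\notin S$ are distinct.

Adding an element changes $w$ by $1/m$ and $r=r_\theta$ by $\pm1/m$. Every second difference of $-w^2/2$ thus equals $-1/m^2$. The derivative of $x\mapsto(x-1/2)_+^2/2$ is $1$-Lipschitz, so every second difference of $(r-1/2)_+^2/2$ is at most $1/m^2$. Both functions in (8) are therefore submodular. The bounds on their values and marginal values follow from $|r|,|w|\le1$.

At $Y=\{e:\theta(e)=1\}$ we have $r=1$ and $w=0$, so $P^{\rm pl}-r=-1$.

For any $Y$, each pair $\{(i,-1),(i,1)\}$ contributes $\pm1/m$ to one of $r,w$ and zero to the other. Hence $|w|\le1-|r|$. It follows that
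$$P^{\rm de}_\theta-r\ \ge\ \begin{cases}-1/2&(r<0),\\ -r-\frac12(1-r)^2=-\frac12(1+r^2)&(0\le r\le\frac12),\\ -r-\frac12(1-r)^2+\frac12(r-\frac12)^2=-\frac r2-\frac38&(\frac12<r\le1).\end{cases}$$
Each expression is at least $-7/8$ on its range. $\square$

### A.6 Proof of Lemma 6

We have $|G|\le6$ and $1\le\varphi\le4$, so $|\hat f|\le1$. For submodularity, we check the second differences of $\Lambda\varphi+G$ in three cases.

*Both elements lie in $W$.* The function $G(U,\cdot)$ is submodular for every $U$, and $\varphi$ does not change.

*One element $a$ lies in $A\cup B$ and the other in $W$.* We must show that the marginal values of $G(U\cup\{a\},\cdot)$ are at most those of $G(U,\cdot)$.

- If neither $U$ nor $U\cup\{a\}$ is in $\mathcal Z$, this holds because $\rho$ is nonincreasing and $c$ has nonnegative marginal values.
- If $U\in\mathcal Z$, then $U\cup\{a\}$ has $(\alpha,\beta)=(p+1,q)$ or $(p,q-1)$. Thus $G(U\cup\{a\},\cdot)=-c$.
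- If $U\cup\{a\}\in\mathcal Z$, then $U$ has $(\alpha,\beta)=(p-1,q)$ or $(p,q+1)$. Thus $G(U,\cdot)=c$.

In the last two cases the claim follows because the marginal values of every $\hat F_Z$ lie between those of $-c$ and $c$.

*Both elements lie in $A\cup B$.* Let $i$ and $j$ be the smallest values of $\alpha$ and $\beta$ among the four sets in the second difference. Adding an element of $A$ leaves $G$ unchanged if $\alpha\ge p+1$ beforehand. Adding an element of $B$ leaves $G$ unchanged if $\beta\ge q+1$ afterwards. Together with a direct computation for $\varphi$, this gives:

| Location of the two elements | Second difference of $\varphi$ is at most | Second difference of $G$ vanishes unless |
|---|---|---|
| both in $A$ | $-2^{-i-2}$ | $i\le p$ |
| both in $B$ | $-2^{-j-2}$ | $j\le q$ |
| one in each | $-2^{-i-j-2}$ | $i\le p$ and $j\le q$ |

The second difference of $G$ is at most $24$. Whenever it is nonzero, that of $\Lambda\varphi$ is at most $-\Lambda2^{-p-q-2}=-24$. Hence $\hat f$ is submodular, and so is its mean $f$.

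It remains to bound the error. Let $\varphi_0$ be the common value of $\varphi$ on $\mathcal Z$, and put $f^\circ=5\Lambda f-\Lambda\varphi_0$. All sets with $U=Z^*$ are feasible by (2). By (9) and Lemma 5, the minimum of $f^\circ$ over $\mathcal F$ is at most $-\varepsilon$.

Let $X$ be a feasible set that does not hit $Z^*$. If $U\in\mathcal Z$, then $P_U(Y)=P^{\rm de}_{\theta^U}(Y)$, so $f^\circ(X)\ge-7\varepsilon/8$. Otherwise $\alpha(U)\ge p$ and $\beta(U)\ge q$, with one inequality strict. Then $\varphi(U)\ge\varphi_0+2^{-p-q-1}$, and $f^\circ(X)\ge48-6>0$. In both cases the error is at least $\varepsilon/(40\Lambda)$. $\square$

### A.7 Proof of Lemma 7

Work under $\mathbf P_Z$. Condition on the algorithm's randomness and on all $\theta^{Z'}$ with $Z'\ne Z$. The vector $\theta=\theta^Z$ remains uniform. Since $P_Z=P^{\rm pl}$, it affects the oracle only through the distribution of $s_Z$ given $e$. That distribution also makes sense when a coordinate of $\theta$ is zero. Let $\theta^{(i)}$ denote $\theta$ with its $i$th coordinate set to zero.

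Let $\mathcal T$ be the transcript, stopped after the $N$th round that visits $Z$ or at the end of the run. Let $Q_\theta$ be its law given $\theta$. Since the coordinates of $\theta$ are independent,
$$I(\theta;\mathcal T)\le\sum_{i=1}^mI(\theta_i;\mathcal T\mid\theta_{-i})\le\mathbf E_\theta\sum_{i=1}^mD_{\rm KL}(Q_\theta\,\|\,Q_{\theta^{(i)}}).\tag{12}$$
The second inequality holds because $Q_{\theta^{(i)}}$ does not depend on $\theta_i$.

**Information in one round.** The calculation is analogous to Lemma 5 of [10]. Fix a history, which fixes the next queries, and let $\mu_\theta$ be the law of the answer vector. If the round does not visit $Z$, then $\mu_\theta$ does not depend on $\theta$.

Suppose that it visits $Z$. By (9) and (10), each query has at most two possible answers, and these two values do not depend on $\theta$. The answer vector $o$ thus takes at most $2^k$ values. Let $a_e^\pm(o)$ be its probability given $e$ and $s_Z=\pm1$. These numbers do not depend on $\theta$, and
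$$\mu_\theta(o)=\frac1{4m}\sum_{e\in W}\Bigl[(1-\varepsilon\theta(e))\,a_e^+(o)+(1+\varepsilon\theta(e))\,a_e^-(o)\Bigr].$$
Put $b_e=a_e^++a_e^-$. Using $\varepsilon\le1/2$ and $(a_e^+-a_e^-)^2\le b_e$, we obtain
$$\mu_{\theta^{(i)}}(o)\ge\frac1{8m}\sum_{e\in W}b_e(o),\qquad\bigl(\mu_\theta(o)-\mu_{\theta^{(i)}}(o)\bigr)^2\le\frac{\varepsilon^2}{8m^2}\bigl(b_{(i,-1)}(o)+b_{(i,1)}(o)\bigr).$$
Outcomes with $\sum_eb_e(o)=0$ never occur and can be discarded. Bounding KL divergence by $\chi^2$ divergence gives
$$\sum_{i=1}^mD_{\rm KL}(\mu_\theta\,\|\,\mu_{\theta^{(i)}})\le\sum_o\sum_{i=1}^m\frac{(\mu_\theta(o)-\mu_{\theta^{(i)}}(o))^2}{\mu_{\theta^{(i)}}(o)}\le\frac{2^k\varepsilon^2}m.$$

The same calculation applies to the observation $(e,s_Z)$, which takes $4m$ values. The answers are generated from this observation by a channel that does not depend on $\theta$. By data processing, $2^k$ can therefore be replaced by $\nu$.

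At most $N$ rounds of $\mathcal T$ visit $Z$. The chain rule for KL divergence and (12) now give
$$I(\theta;\mathcal T)\le\frac{N\nu\varepsilon^2}m\le\frac m{128}.\tag{13}$$

**Information needed for a hit.** The transcript specifies at most $kN$ queries with $U=Z$. For fixed $Y$, the variable $r_\theta(Y)$ is an average of $m$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives $\Pr[r_\theta(Y)>1/2]\le \exp(-m/8)$.

Under the product of the marginal laws of $\theta$ and $\mathcal T$, one of these queries is therefore a hit with probability at most $kN\exp(-m/8)\le \exp(-m/16)$. Let $\pi$ be the probability of the same event under the joint law. Data processing applied to its indicator gives
$$I(\theta;\mathcal T)\ge\frac{\pi m}{16}-\log2.$$
Together with (13) and $m\ge128$, this yields
$$\pi\le\frac18+\frac{16\log2}m\le\frac14.$$
Averaging over the conditioned variables gives $\mathbf P_Z(\mathcal E_Z^N)\le1/4$. $\square$
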